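# On the Constraint Sets That Admit a Steep Penalty: A Characterization in Dimension at Least Six and Assouad Codimension Greater than Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** A steep penalty for a closed set $S\subset\mathbb R^n$ is a Lipschitz function $V$ such that $S=\{V\le 0\}$ and the Clarke gradient of $V$ is bounded away from zero at the infeasible points near $S$. We prove that, if $n\ge 6$ and $S$ has Assouad dimension less than $n-2$, a steep penalty exists if and only if $S$ is linearly locally contractible. Under the same restrictions, this condition also characterizes the sets of minimizers of functions with Lipschitz gradient that satisfy the Polyak–Łojasiewicz inequality near their minimizers. Both statements have global versions. The functions are constructed for the given set in the given space, and the bound $n-2$ is sharp. For compact $S$, the resulting penalty dynamics brings all nearby trajectories to $S$ in finite time and keeps them there. The proof makes Quinn's mapping cylinder construction uniform over all locations and scales.

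**Key Words.** Exact penalties, differential inclusions, Polyak–Łojasiewicz inequality, $\mathcal L$-retracts, controlled topology.

## 1. Introduction

We want to know which constraint sets can be handled by exact penalty dynamics. Let $\phi,V:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and let $S=\{V\le0\}$ be nonempty and compact. To the problem

$$\min_S\phi \tag{1}$$

Nistri and Quincampoix (Ref. 1), following the circuit models of Refs. 2–3, attach the inclusion

$$\dot x\in-\partial\phi(x)-\sigma\,\Theta(x)\,\partial V(x). \tag{2}$$

Here $\partial$ is the Clarke gradient, $\sigma>0$ is a penalty parameter, and $\Theta$ equals $0$ in the interior of $S$, $[0,1]$ on its boundary, and $1$ outside. Their standing assumption (H1) is that $\partial V$ stays away from zero at the infeasible points near $S$. They give several classes of examples and ask how (H1) depends on the choice of $V$. Since $S$ is given and $V$ can be designed, the underlying problem is to recognize the sets for which some $V$ satisfies (H1).

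The answer is known under stronger requirements on $V$. The condition $0\notin\partial V$ on $\partial S$ gives the epiLipschitz sets (Refs. 1 and 4), and (H1) with $V$ semiconvex gives the sets of positive reach (Ref. 5). Condition (H1) alone is essentially the strict regularity of Ref. 6. A descent flow shows that it makes $S$ an $\mathcal L$-retract in the sense of Ben-El-Mechaiekh and Kryszewski (Ref. 7).

The same problem arises for the Polyak–Łojasiewicz (PŁ) inequality $\|\nabla f\|^2\ge2\mu(f-\min f)$, which says that $\sqrt{f-\min f}$ has gradient bounded away from zero. For $f$ of class $C^2$, the minimizers form a submanifold (Ref. 8). For $C^\infty$ globally PŁ functions, the possible sets of minimizers are characterized up to diffeomorphism in Ref. 9. For nonsmooth $f$ and limiting subgradients, every nonempty closed set occurs (Ref. 10). Between these cases lie the functions with Lipschitz gradient, for which Polyak proved linear convergence of gradient descent (Ref. 11). Their sets of minimizers can be singular.

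We solve both recognition problems when $n\ge6$ and $S$ has Assouad dimension less than $n-2$. The answer is the same for both: each small ball of $S$ must be contractible in a proportionally larger ball of $S$. This condition involves only the metric space $S$, and not its position in $\mathbb R^n$. It allows branching and fractal sets. We also show that the characterization fails for sets of Assouad dimension exactly $n-2$. We do not settle the case $n\le5$.

The closest earlier results are topological. Cibotaru and Galaz-García (Ref. 12) prove that the zero set of a Kurdyka–Łojasiewicz function has a mapping cylinder neighborhood. Quinn (Refs. 13–14) constructs such neighborhoods for neighborhood retracts with locally simply connected complement. His theorem gives a function without critical points near $S$ and outside it. It gives no bound on the ratio between the largest and the smallest gradient norm, and (H1) requires such a bound. We obtain one by building the neighborhood from finitely many smooth pieces, repeated at all locations and scales.

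Two devices are borrowed. The use of a limit space as control space comes from Grove, Petersen, and Wu (Ref. 15). The use of finite lists of models, applied in finitely many rounds, comes from quasiconformal extension theory (Ref. 16). For a general obstruction theory of cobordisms with bounded geometry, which we do not use, see Ref. 17.

Section 2 contains the characterization, its elementary implications, and the example showing sharpness. Section 3 introduces the neighborhoods used in the proof, and Section 4 assembles them into a penalty. Section 5 returns to the dynamics (2). The Appendix (Section 6) proves the extension result on which the construction depends.

## 2. Characterization of the Sets Satisfying (H1)

We write $d_A$ for the distance to a set $A$, $A^{+t}=\{d_A\le t\}$, $B(x,t)$ for an open ball, and $I=[0,1]$. Maps are continuous, and smooth means $C^\infty$.

Let $S\subset\mathbb R^n$ be nonempty and closed. A *steep penalty* for $S$ is a Lipschitz function $V:\mathbb R^n\to\mathbb R$ with $S=\{V\le0\}$ that satisfies the following condition:

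(H1) There are $m,R>0$ such that $\|v\|\ge m$ whenever $v\in\partial V(x)$ and $0<d_S(x)<R$.

For compact $S$, allowing locally Lipschitz $V$ gives the same class of sets. We use the following assumption on the size of $S$:

(D) There are $\alpha<n-2$ and $c_0$ such that, for all $x$ and $0<s\le t$, any subset of $S\cap B(x,t)$ with mutual distances greater than $s$ has at most $c_0(t/s)^\alpha$ points.

This says that the Assouad dimension of $S$ is less than $n-2$. Our main result is the following.

**Theorem 2.1.** Let $n\ge6$ and let $S\subset\mathbb R^n$ be a nonempty closed set satisfying (D). The following statements are equivalent:

(i) $S$ has a steep penalty $V$.

(ii) There are $\mu,R>0$ and a function $f:\mathbb R^n\to[0,\infty)$ with Lipschitz gradient such that $S=f^{-1}(0)$ and $\|\nabla f\|^2\ge2\mu f$ on $\{d_S<R\}$.

(iii) $S$ is an $\mathcal L$-retract: there are $L\ge1$, $R>0$, and a map $r:\{d_S<R\}\to S$ with $\|r(x)-x\|\le Ld_S(x)$.

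(iv) $S$ is linearly locally contractible: there are $\Lambda\ge1$ and $R>0$ such that $S\cap B(x,t)$ is contractible in $S\cap B(x,\Lambda t)$ for all $x\in S$ and $0<t<R$.

The four statements are also equivalent when $R=\infty$ is required in each. When they hold, one can take $V$ smooth outside $S$ and comparable to $d_S$ near $S$, and $f=V^2$.

We begin with the implications that need no restriction on dimension. Their proofs are standard.

**Lemma 2.1.** For every nonempty closed $S\subset\mathbb R^n$, one has (ii) $\Rightarrow$ (i) $\Rightarrow$ (iii) $\Leftrightarrow$ (iv), and likewise with $R=\infty$.

**Proof.** Assume (ii), with $\nabla f$ $\beta$-Lipschitz. Since $f\ge0$, we have $\|\nabla f\|^2\le2\beta f$. Thus $V=\sqrt f$ satisfies $\mu/2\le\|\nabla V\|^2\le\beta/2$ outside $S$, and (i) follows.

Assume (i), with $V$ $l$-Lipschitz, so that $V\le l\,d_S$. Normalize the element of least norm of $\partial V(x)$, and use upper semicontinuity and a partition of unity. This gives a smooth field $\xi$ on $\{0<d_S<R\}$ with

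$$\|\xi\|\le1,\qquad\langle v,\xi(x)\rangle\ge m/2\quad\text{for all }v\in\partial V(x). \tag{3}$$

Along $-\xi$, the function $V$ decreases at rate at least $m/2$. The orbit of $x$ therefore has duration and length at most $2V(x)/m$. If $(1+2l/m)d_S(x)<R$, it ends at a point $r(x)\in S$. Put $r(x)=x$ on $S$. The same length bound, applied to the tails of the orbits, shows that $r$ is continuous. This proves (iii).

If (iii) holds, the contraction $r(x+s(y-x))$, $s\in I$, gives (iv) with $\Lambda=L+1$.

Assume (iv). Triangulate $\mathbb R^n\setminus S$ so that each simplex $\Delta$ has diameter at most its distance $d_\Delta$ from $S$. Keep the simplices for which $d_\Delta$ is less than a small fixed multiple of $R$, together with their faces. Let $r$ send each vertex to a nearest point of $S$. Suppose that $\|r(x)-x\|\le c_qd_S(x)$ on the $q$-skeleton. The boundary of a $(q+1)$-simplex $\Delta$ is then mapped into a ball of $S$ whose radius is a fixed multiple of $d_\Delta$. By (iv), $r$ extends over $\Delta$, with a constant $c_{q+1}$ depending only on $c_q$ and $\Lambda$. After $n$ steps, extension by the identity on $S$ gives (iii). □

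The remaining implication is proved in Section 4. We first record a consequence of the theorem and show that (D) is sharp.

**Corollary 2.1.** Let $n\ge6$. Among closed subsets of $\mathbb R^n$ satisfying (D), properties (i) and (ii) are preserved by bi-Lipschitz homeomorphisms between the sets. They hold for every bi-Lipschitz image of a compact polyhedron of dimension at most $n-3$. They hold with $R=\infty$ for every bi-Lipschitz image of a closed convex set of dimension at most $n-3$.

**Proof.** Conditions (D) and (iv) are bi-Lipschitz invariant, and they hold for these model sets. □

**Proposition 2.1.** For every $n\ge4$, there is a compact $S\subset\mathbb R^n$ that is bi-Lipschitz homeomorphic to $\mathbb S^1\times\mathbb S^{n-3}$ and has no steep penalty. This set satisfies (iv) and has Assouad dimension $n-2$.

**Proof.** As in Ref. 12, the obstruction is wildness. In $\{x\in\mathbb R^3:x_3>1\}$, take a smooth simple closed curve containing $[-1,1]\times\{(0,2)\}$. Let $B_k$, $k\ge1$, be the closed ball with center $(2^{-k},0,2)$ and radius $2^{-k}/10$. Choose the curve so that it meets $B_k$ only in a diameter. Replace each of these diameters by a similar copy of one smooth arc that contains a trefoil knot and is straight near its ends. The resulting classical wild knot $K$ is a bi-Lipschitz circle. Set

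$$S=\{(x_1,x_2,y)\in\mathbb R^2\times\mathbb R^{n-2}:(x_1,x_2,\|y\|)\in K\}.$$

The complement of $S$ retracts onto a copy of $\{x_3\ge0\}\setminus K$. Hence $\pi_1(\mathbb R^3\setminus K)$ is a quotient of $\pi_1(\mathbb R^n\setminus S)$.

The trefoil group maps onto the symmetric group on three letters, with a meridian going to a transposition. By van Kampen's theorem, this homomorphism of $\pi_1(B_k\setminus K)$ extends to $\pi_1(\mathbb R^3\setminus K)$: outside $B_k$, use the linking number with $K$ modulo 2. The extension has nonabelian image on $\pi_1(B_i\setminus K)$ exactly when $i=k$. We obtain infinitely many homomorphisms to a finite group. Thus $\pi_1(\mathbb R^n\setminus S)$ is not finitely generated.

Suppose that $V$ is a steep penalty, and let $a>0$ be small. Move the points near $S$ with $0<V<a$ along the field (3) until $V=a$. This deforms $\mathbb R^n\setminus S$ into the complement of a compact polyhedral neighborhood of $S$. That complement has the homotopy type of a finite complex. Hence $\pi_1(\mathbb R^n\setminus S)$ is finitely generated, a contradiction. □

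## 3. Adapted Neighborhoods of the Rescaled Sets

In Sections 3, 4, and 6, we assume $n\ge6$, (D), and (iii). After a dilation, $R>2$.

Let $\mathcal F$ be the closure of the family of sets $tS+a$, with $a\in\mathbb R^n$ and $t\ge1$. If $R=\infty$, allow all $t>0$. The closure is taken for Kuratowski convergence, that is, locally uniform convergence of the distance functions, with $d_\emptyset=\infty$. The space $\mathcal F$ is compact, metrizable, and invariant under translations. Put $L_1=26L^2$.

**Lemma 3.1.** Let $X\in\mathcal F$.

(a) On each bounded set $Z\subset\{d_X\le1\}$, there is a map $r_X:Z\to X$ with $\|r_X(x)-x\|\le L_1d_X(x)$.

(b) Every map $g$ from a compact polyhedron of dimension at most 2 to $\mathbb R^n$ can be uniformly approximated by maps that miss $X$ and agree with $g$ outside a prescribed neighborhood of $g^{-1}(X)$.

**Proof.** (a) For $i\ge1$, put $\gamma_i=2^{-i}/(6L)$. Choose a rescaled copy $X_i$ of $S$ with $|d_{X_i}-d_X|\le\gamma_i$ on $Z^{+30L^2}$, and let $r_i$ be its retraction. Let $\chi:[0,\infty)\to I$ vanish on $[0,1]$ and equal 1 on $[2,\infty)$. Define

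$$g_i(x)=x+\chi(d_X(x)/\gamma_i)\,(r_i(x)-x).$$

On $Z^{+L_1}\cap\{d_X\le1\}$, we have

$$\|g_i(x)-x\|\le2Ld_X(x),\qquad d_X(g_i(x))\le6L\gamma_i.$$

Under the compositions $g_i\circ\dots\circ g_1$, a point $x\in Z$ stays fixed until the first index $i$ with $\gamma_i<d_X(x)$. Its total displacement is at most

$$2Ld_X(x)+12L^2\sum_{k\ge i}\gamma_k\le L_1d_X(x).$$

The compositions converge uniformly on $Z$, and their limit is $r_X$.

(b) Condition (D) passes to $X$ with the same constants. Let $g'$ be a piecewise linear approximation of $g$. Bounded parts of the difference set $X-\operatorname{im}g'$ have upper box dimension at most $\alpha+2<n$. Hence almost every translate of $g'$ misses $X$. Use a small such translate near $g^{-1}(X)$, and join it to $g$ by a cutoff. □

By (a), $X$ is locally contractible, and so is an absolute neighborhood retract (ANR). By (D), its topological dimension is at most $n-3$. By (b), $B\setminus X$ is connected and simply connected for every ball $B$. The following form of Quinn's end theorem, in the smooth category, therefore applies (Ref. 13, Theorems 1.4 and 3.1.1; see also Ref. 14).

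**Theorem 3.1 (Quinn).** Let $n\ge6$ and let $X\subset\mathbb R^n$ be a closed ANR of dimension at most $n-3$ whose complement is locally 1-connected at $X$. There are a smooth $(n-1)$-manifold $\Sigma$ and a proper map $\Phi:\Sigma\times I\to\mathbb R^n$ onto a neighborhood of $X$, such that $\Phi(\Sigma\times\{0\})=X$ and $\Phi$ embeds $\Sigma\times(0,1]$ smoothly in $\mathbb R^n\setminus X$.

We call $\Phi(\Sigma\times[0,t])$ a *cylinder neighborhood* of $X$, and the arcs $\Phi(\{y\}\times[0,t])$ its *fibers*. As $t\to0$, the fibers meeting a given compact set become uniformly small in diameter.

We next isolate the properties of these neighborhoods that survive a perturbation of $X$. A *$\delta$-homotopy* is a homotopy whose tracks have diameter at most $\delta$. Throughout, $\delta$ is below a small constant depending only on $n$ and $L$.

Let $0<\eta\le\delta$. A set $N$ is *$(\delta,\eta)$-adapted to $X$ at $x$* if the following conditions hold:

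(A1) Within $B(x,2)$, the set $N$ is a relatively closed smooth $n$-manifold with boundary $\partial N$, and $\{d_X\le\eta\}\subset N\subset\{d_X\le\delta\}$.

(A2) The inclusion of $N\cap B(x,1)$ is $\delta$-homotopic in $N$ to a map into $X$.

(A3) Every map $(P,P_0)\to(N\cap B(x,1),\partial N)$ of a compact polyhedral pair of dimension at most 2 is $\delta$-homotopic in $N$, relative to $P_0$, to a map into $\partial N$.

These conditions depend on $N$ only within $B(x,2)$. Adapted *on* a set means adapted at each of its points. We omit $\eta$ when its value is irrelevant.

**Lemma 3.2.** Let $X,X'\in\mathcal F$.

(a) Given $\delta$ and a compact set $G$, every sufficiently thin cylinder neighborhood of $X$ is $\delta$-adapted on $G$.

(b) Let $N$ be $(\delta,\eta)$-adapted to $X$ at $x$. Suppose that $|\min(d_X,1)-\min(d_{X'},1)|\le\gamma\le\eta/(2L_1)$ on $B(x,2)$. Then $N$ is $(\delta+L_1\gamma,\eta/2)$-adapted to $X'$ at $x$.

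(c) There is $c_1=c_1(n,L)$ such that, if $N$ is $\delta$-adapted to $X$ on $\mathbb R^n$ and $0<\lambda\le1/c_1$, then $\lambda N$ is $\delta$-adapted to $\lambda X$ on $\mathbb R^n$.

**Proof.** (a) Condition (A1) is clear. For (A2), slide down the fibers. For (A3), move the map off $X$ by Lemma 3.1(b), and then slide up the fibers.

(b) Only (A2) needs an argument. Follow the given homotopy by the segment from its endpoint $y\in X$ to $r_{X'}(y)$. This segment has length at most $L_1\gamma\le\eta$, so it lies in $N$.

(c) It suffices to prove (A2) and (A3) on arbitrarily large balls, with $c_1\delta$ in place of $\delta$. For (A3), subdivide $P$ finely. Apply the local condition in turn to vertices, edges, and triangles, extending each homotopy over the adjacent cells.

For (A2), note first that a sphere in $N$ whose image has diameter $O(\delta)$ bounds a disc in $N$ of diameter $O(\delta)$. Indeed, we can deform it into $X$ by the local condition, and then apply $r_X$ to its linear cone. Now triangulate $N$ finely. This observation constructs a homotopy from the inclusion to $r_X$ on the prisms $\Delta\times I$, by induction on the dimension of the simplex $\Delta$. There are $n+1$ stages, so the tracks have diameter at most $c_1\delta$. □

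Suppose that $N'\subset\operatorname{int}N$ in a region where both sets are adapted, and let $W=N\setminus\operatorname{int}N'$. An *$\varepsilon$-product structure over $G$* is a smooth embedding $h:U\times I\to W$, with $U$ open in $\partial N$, such that

$$h(y,0)=y,\qquad h(y,1)\in\partial N',\qquad\operatorname{diam}h(\{y\}\times I)\le\varepsilon,$$

and whose image contains $W\cap G$.

The main result of this section is proved in the Appendix. Its essential feature is that $\delta$ does not depend on $X$.

**Proposition 3.1.** Let $A,G\subset\mathbb R^n$ be compact, possibly empty, with $A^{+10}\subset G$, and let $\varepsilon>0$. There is $\delta>0$ with the following property. Let $X\in\mathcal F$, and let $N,N'$ be $\delta$-adapted to $X$ on $G^{+3}$, with $N'\subset\operatorname{int}N$ within $G^{+4}$. Let $h$ be a $\delta$-product structure over $A^{+10}$. Then there is an $\varepsilon$-product structure over $G$ that agrees with $h$ on $(\partial N\cap A^{+2})\times I$.

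## 4. Construction of the Penalty Function

Put $J=(10n)^n$, $p=20J$, and $b=np$. Give the points of the lattice $p\mathbb Z^n$ the colors $1,\dots,J$, according to their classes modulo $10b\,\mathbb Z^n$. Distinct points of one color are at least $10b$ apart.

Let $a_i=b-20i$. Let $A_i$ be the union of the closed balls of radius $a_i$ about the lattice points of color at most $i$. Let $A_i'$ be the union of the balls of the same radius about the points of color less than $i$. Then

$$A_0=\emptyset,\qquad(A_i')^{+20}=A_{i-1},\qquad A_J=\mathbb R^n.$$

When working at a lattice point, we translate it to the origin and write $D(t)$ for the closed ball of radius $t$ about it.

A family of sets, product structures, or tuples of these has *finite type* if, for each $t$, their restrictions to the balls of radius $t$ about lattice points fall into finitely many classes under lattice translations. We call these classes *patterns*.

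**Proposition 4.1.** For every $\delta>0$, there are $\eta>0$ and a family $(N(X))_{X\in\mathcal F}$ of finite type such that $N(X)$ is $(\delta,\eta)$-adapted to $X$ on $\mathbb R^n$.

**Proof.** We prove the statement with $A_i$ in place of $\mathbb R^n$, by induction on $i$. For $i=0$, take empty sets.

Fix $i\ge1$ and $\delta$. Work at a point of color $i$, and put

$$a=a_i,\qquad G=(A_i')^{+10}\cap D(2b).$$

By periodicity, $G$ is the same at all points of this color. Let $\delta'\le\delta/10$ be given by Proposition 3.1 for $A=\emptyset$, $G$, and $\varepsilon=\delta/10$. By induction, there is a family of finite type that is $(\delta'/2,\eta')$-adapted on $A_{i-1}$.

Fix one of its patterns $N$ in $D(4b)$. Let $\mathcal K\subset\mathcal F$ be the closure of the collection of translated sets $X$ for which this pattern occurs. By Lemma 3.2(b), $N$ is $(\delta',\eta'/2)$-adapted on $G^{+4}$ to every $X\in\mathcal K$.

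Fix $X\in\mathcal K$. Choose a cylinder neighborhood $N'$ of $X$ that is $\delta'$-adapted on $D(4b)$, has fibers of diameter at most $\delta'$ there, and lies in $\operatorname{int}N$ within $G^{+4}$. Proposition 3.1 gives a $(\delta/10)$-product structure $h$ over $G$.

Let $\chi:\mathbb R^n\to I$ be smooth, equal to 1 on $D(a+4)$ and to 0 outside $D(a+5)$. Define

$$N^*=\begin{cases}N',&\text{within }D(a+3),\\ N'\cup\{h(y,s):s\ge\chi(y)\},&\text{within }G,\\ N,&\text{outside }D(a+6),\end{cases}$$

and include no other points. The three prescriptions agree on their overlaps.

We claim that $N^*$ is $(\delta/2)$-adapted to $X$ on the compact set $A_i\cap D(a+9)$. At points of $D(a)$, this follows from the choice of $N'$. Near the remaining points, the second prescription applies. The boundary of $N^*$ is then the smooth graph $\{h(y,\chi(y))\}$, and $N'\subset N^*\subset N$, which gives (A1). For (A2), slide along $h$ into $N'$, and then down the fibers. For (A3), move the map off $X$, slide it up the fibers out of $\operatorname{int}N'$, and then slide it along $h$ to the graph. These three moves fix the points mapped to $\partial N^*$. This proves the claim.

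By Lemma 3.2(b), the same set $N^*$ is $(\delta,\eta'')$-adapted on $A_i\cap D(a+9)$ to every set in a neighborhood of $X$ in $\mathcal F$, for some $\eta''>0$. Finitely many such neighborhoods cover $\mathcal K$. Since there are finitely many patterns, a finite list of replacements and a single $\eta\le\eta'$ serve in all cases.

Make these replacements at all points of color $i$. They take place in balls that are far apart, and the new family has finite type. If $x\in A_i$ is farther than $a+9$ from all points of color $i$, then $x\in A_{i-1}$ and nothing has changed in $B(x,2)$. This completes the induction. □

**Proposition 4.2.** There is $\delta_*>0$ with the following property. Consider a family of finite type of pairs $N'\subset\operatorname{int}N$, the two sets of each pair being $\delta_*$-adapted on $\mathbb R^n$ to a common member of $\mathcal F$. Then these pairs have product structures over $\mathbb R^n$ that form a family of finite type.

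**Proof.** Put $\varepsilon_J=1/10$. Given $\varepsilon_i$, work at a point of color $i$. Let $\varepsilon_{i-1}\le\varepsilon_i$ be the constant given by Proposition 3.1 for

$$A=A_i'\cap D(2b),\qquad G=D(3b),\qquad\varepsilon=\varepsilon_i.$$

Set $\delta_*=\varepsilon_0$. This number does not depend on the family.

We construct by induction $\varepsilon_i$-product structures over $A_i$, of finite type, starting with the empty ones. Let $h$ be the structure over $A_{i-1}$. For each pattern of $(N,N',h)$ in $D(4b)$ at a point of color $i$, choose one structure $\tilde h$ as in Proposition 3.1. Use this choice wherever the pattern occurs.

The new structure is $h$ on $\partial N\cap\{d_{A_i'}<1\}$, and $\tilde h$ on $\partial N\cap B(0,a_i+1)$ at each point of color $i$. The two formulas agree on $\{d_{A_i'}<1\}\cap B(0,a_i+2)$. If two tracks meet, their initial points are within distance $1/5$, so one of the two embeddings describes both. The combined map is therefore an embedding. It covers $W\cap A_i$, and the new family has finite type. □

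**Proof of Theorem 2.1.** By Lemma 2.1, it remains to construct $V$ and $f$ under (iii). Apply Proposition 4.1 with $\delta=\delta_*$. Choose $\lambda<1$ so that $1/\lambda$ is an integer, $\lambda\le1/c_1$, and $\lambda\delta<\eta$. For $k\ge0$, or for all $k\in\mathbb Z$ if $R=\infty$, put

$$X_k=\lambda^{-k}S,\qquad N_k=\lambda^kN(X_k).$$

Then

$$\{d_S\le\eta\lambda^k\}\subset N_k\subset\{d_S\le\delta\lambda^k\},\qquad N_{k+1}\subset\operatorname{int}N_k. \tag{4}$$

The pairs $(N(X_k),\lambda N(X_{k+1}))$ have finite type, because $p\mathbb Z^n\subset\lambda p\mathbb Z^n$. By Lemma 3.2(c), both members are $\delta_*$-adapted to $X_k$. Let $h_k$ be the product structures given by Proposition 4.2, and let $u_k$ be the $I$-coordinate of $h_k^{-1}$. Define

$$V_0(x)=\lambda^k\bigl(1-(1-\lambda)u_k(\lambda^{-k}x)\bigr),\qquad x\in N_k\setminus\operatorname{int}N_{k+1}.$$

Set $V_0=0$ on $S$. If $R<\infty$, set $V_0=1$ outside $N_0$. By (4), $V_0$ is continuous and comparable to $d_S$ on $\bigcup_kN_k$.

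Let $\Omega=N_1\setminus S$ if $R<\infty$, and $\Omega=\mathbb R^n\setminus S$ otherwise. On each closed layer, $V_0$ is smooth with nonzero gradient. At a common boundary of two layers, both one-sided gradients are positive multiples of the outer normal. By finite type, the functions $\lambda^{-k}V_0(\lambda^k\,\cdot\,)$ near the corresponding rescaled layers are described, up to translation, by finitely many functions on compact sets.

Compactness now shows that $V_0$ is Lipschitz, and it gives $m,\theta>0$ with the following property. For each $x\in\Omega$, there is a unit vector $\nu_x$ such that

$$\langle\nabla V_0,\nu_x\rangle\ge2m\quad\text{a.e. on }B(x,\theta d_S(x)). \tag{5}$$

Let $\tilde d$ be a regularized distance to $S$ (Ref. 18, Chapter VI). It is smooth outside $S$ and comparable to $d_S$, and both $\|\nabla\tilde d\|$ and $d_S\|\nabla^2\tilde d\|$ are bounded. Let $\omega$ be a smooth probability density supported in the unit ball. For small $\kappa>0$, put

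$$V(x)=\int V_0\bigl(x+\kappa\tilde d(x)w\bigr)\,\omega(w)\,dw\quad(x\notin S),\qquad V=0\ \text{ on }S.$$

This function is smooth and positive outside $S$, and comparable to $d_S$ on $\Omega$. Its gradient differs by $O(\kappa)$ from an average of $\nabla V_0$ over $B(x,\kappa\tilde d(x))$. Hence $V$ is Lipschitz, and (5) gives $\|\nabla V\|\ge m$ on $\Omega$ once $\kappa$ is fixed small enough. This proves (i).

To estimate the Hessian at $x_0$, use $y=x+\kappa\tilde d(x)w$ as the integration variable, subtract the constant $V_0(x_0)$, and differentiate the kernel twice. This gives $\|\nabla^2V\|\le c/d_S$ outside $S$. Since $V\le c\,d_S$, the function $f=V^2$ has bounded Hessian outside $S$. Moreover, $f=O(d_S^2)$ and $\nabla f=O(d_S)$. It follows that $f$ has Lipschitz gradient on $\mathbb R^n$. Finally,

$$\|\nabla f\|^2=4f\|\nabla V\|^2\ge4m^2f\quad\text{on }\Omega,$$

and both sides vanish on $S$. This proves (ii). □

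**Remark 4.1.** The constants come from compactness and are not explicit. If $S$ is any closed subset of $\mathbb R^d$, $d\ge3$, then (D) holds for $S\times\{0\}\subset\mathbb R^{d+3}$. The failure in Proposition 2.1 is thus caused by the embedding alone.

## 5. Reachability of the Set S under the Dynamics (2)

Let $C=\{x\in S:0\in\partial\phi(x)+N_S(x)\}$ be the set of constrained critical points, where $N_S$ is the Clarke normal cone.

**Corollary 5.1.** Let $n\ge6$, and let $S$ be a nonempty compact set satisfying (D) and (iv). There are a steep penalty $V$ and $a>0$ such that, for every locally Lipschitz $\phi$, all sufficiently large $\sigma$, and every $x_0$ with $V(x_0)<a$, the following properties hold:

(C1) Every trajectory of (2) from $x_0$ reaches $S$ in finite time and stays in $S$ afterwards.

(C2) At least one such trajectory satisfies $d_C(x(t))\to0$ as $t\to\infty$.

**Proof.** Take $V$ from Section 4. Choose $a$ so that $\{V\le a\}$ is compact and $\|\nabla V\|\ge m$ on $\{0<V\le a\}$. Let $l>0$ be a Lipschitz constant of $\phi$ on an open ball containing $\{V\le a\}$. Since $V$ is smooth outside $S$, the chain rule gives, for $\sigma>l/m$,

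$$\frac d{dt}V(x(t))\le-m(\sigma m-l)$$

at almost all times with $0<V(x(t))<a$. This proves (C1).

For (C2), we may assume $x_0\in S$, and we use De Giorgi's minimizing movements. Let $x_{k+1}$ minimize $\phi+\|\cdot-x_k\|^2/(2\tau)$ on $S$, and put $v_k=(x_k-x_{k+1})/\tau$. Comparison with $x_k$ gives

$$\|v_k\|\le2l,\qquad\sum_k\tau\|v_k\|^2\le2\bigl(\max_S\phi-\min_S\phi\bigr).$$

Near $x_{k+1}$, the minimized function is $4l$-Lipschitz. Take $\sigma$ so large that $\sigma V\ge4l\,d_S$ near $S$. Exact penalization (Ref. 19, Proposition 2.4.3) shows that $v_k$ belongs to both $\partial\phi+\sigma\partial V$ and $\partial\phi+4l\,\partial d_S$, evaluated at $x_{k+1}$.

As $\tau\to0$, a subsequence of the interpolating curves converges to a Lipschitz curve $x(\cdot)$ in $S$. It solves (2), because $\partial\phi+\sigma\partial V$ is upper semicontinuous with compact convex values. The function

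$$g(x)=\operatorname{dist}\bigl(0,\partial\phi(x)+4l\,\partial d_S(x)\bigr)$$

is lower semicontinuous, so Fatou's lemma gives $\int_0^\infty g(x(t))^2dt<\infty$. A Lipschitz curve spends infinite time in each neighborhood of any of its cluster points. Hence $g$ vanishes at all cluster points. They lie in $C$, since $\partial d_S\subset N_S$ on $S$. □

**Remark 5.1.** We do not assert (C2) for all trajectories, nor that all equilibria of (2) in $S$ belong to $C$. For general Lipschitz functions, bounded subgradient trajectories can stay away from all critical points (Ref. 20). Convergence of every trajectory, as stated in Theorem 3.1 of Ref. 1, therefore needs further regularity. That statement is not used here.

## 6. Appendix

We prove Proposition 3.1. General position and regular neighborhoods are used as in Refs. 21–22, and corners are rounded when necessary. A cobordism $W$ has two disjoint ends $M_0,M_1\subset\partial W$, and possibly a *side* joining $\partial M_0$ to $\partial M_1$. Product structures are defined as in Section 3.

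We need two preliminary results. The first is the thin $h$-cobordism theorem (Ref. 13, Theorem 2.7).

**Theorem 6.1 (Quinn).** Let $n\ge6$ and $\varepsilon>0$. Let $Y$ be a locally compact, locally 1-connected metric space, $K\subset Y$ a compact set, and $K'$ a compact neighborhood of $K$. There is $\delta>0$ with the following property. Let $W$ be a smooth $n$-dimensional cobordism and $e:W\to Y$ a proper map, and measure tracks by the diameters of their images under $e$. Assume the following conditions:

(Q1) For $i=0,1$, the inclusion of $e^{-1}(K')$ is $\delta$-homotopic in $W$, keeping $M_i$ fixed, to a map into $M_i$.

(Q2) Let $(P,P_0)$ be a compact polyhedral pair of dimension at most 2, and let $F:P\to K'$ and $g:P_0\to W$ satisfy $eg=F|_{P_0}$. Then $g$ extends to $P$ so that $eg$ is within $\delta$ of $F$.

Then $W$ has a smooth $\varepsilon$-product structure over $e^{-1}(K)$. If $W$ has a side, assume that it lies in $e^{-1}(K)$ and that a $\delta$-product structure is given near it. The new structure can then be chosen to agree with the given one near the side.

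The clause about the side is the usual form of the theorem for ends with boundary. It is obtained by counting the side as part of $M_1$ and using the uniqueness of collars.

The second result is a version of the eventual Hurewicz theorem of Ref. 13.

**Lemma 6.1.** For each $q\ge1$, there is $k$ with the following property. Let $(Y_0,Z_0)\subset\dots\subset(Y_k,Z_k)$ be triangulable pairs with $Z_0\ne\emptyset$. Suppose that each inclusion is trivial on $\pi_0$ and $\pi_1$ of both spaces, and on the relative homology. Then $\pi_q(Y_0,Z_0)\to\pi_q(Y_k,Z_k)$ is trivial.

**Proof.** We show that a long enough composition factors, up to homotopy, through a $q$-connected pair of simply connected complexes. For $q=1$, attach cones on the 1-skeleta of $Z_0$ and $Y_0$. The inclusion into $(Y_2,Z_2)$ extends over these cones.

For $q\ge2$, take two factorizations for $q-1$, separated by one further inclusion. The resulting map between the two $(q-1)$-connected pairs vanishes on $H_q$, and hence on $\pi_q$ by the Hurewicz theorem. We may assume that the first pair has no relative cells of dimension less than $q$. Deform the map so that the relative $q$-cells go into the subspace of the second pair. Adding these cells to the subspace of the first pair gives the required factorization. □

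**Proof of Proposition 3.1.** We may assume $\varepsilon<1/10$. Suppose that the statement fails. Take counterexamples $X_j,N_j,N_j',h_j$ with $\delta_j\to0$, and pass to a subsequence with $X_j\to X\in\mathcal F$. We shall construct the required structure for large $j$. We drop the index $j$, except on $X_j$, and put

$$W=N\setminus\operatorname{int}N',\qquad M_0=\partial N,\qquad M_1=\partial N',\qquad\rho=d_A.$$

*Small* means tending to zero uniformly as $j\to\infty$. Consider a homotopy or homology invariant of a set or pair, evaluated on its intersections with balls. We call it *negligible* if, for every $t\in(0,1/2)$, there is $s\in(0,t)$ such that $B(x,s)\subset B(x,t)$ induces the trivial map for all large $j$ and all $x\in G^{+3}$. In an exact sequence of homology groups, a term between two negligible terms is negligible.

*Step 1. The invariants $\pi_0$ and $\pi_1$ of $M_0$, $M_1$, and $W$ are negligible, and so are $H_*(W,M_0)$ and $H_*(W,M_1)$.*

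As in the proof of Lemma 3.2(c), a sphere of diameter $s$ in $N$, or in $N'$, bounds a disc in the same set of diameter $O(s+\delta_j)$. If the sphere has dimension 0 or 1 and lies in $M_i$, condition (A3) moves the disc into $M_i$. If it lies in $W$, push it slightly off $M_1$, fill it in $N$, and make the filling transverse to $M_1$. Then apply (A3) for $N'$ to the part of the disc mapped into $N'$. This proves the assertions about $\pi_0$ and $\pi_1$. Conditions (A1) and (A3) also show that all points of $N\cap G^{+3}$ and of $X\cap G^{+2}$ are at small distance from both $M_i$.

The map $r=r_{X_j}$ sends $N$ into $X_j\subset N'$ with small displacement. Follow the homotopy of (A2) by the reverse of its image under $r$. This is a small homotopy in $N$ from the identity to $r$. The same construction works in $N'$. Thus, on the balls under consideration, $r$ is inverse to the inclusion $N'\subset N$ up to small homotopies.

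For large $j$, a fixed enlargement of a ball $B$ therefore kills the kernel and cokernel of each of the maps

$$H_*(N'\cap B)\to H_*(N\cap B),\qquad H_c^*(N\cap B)\to H_c^*(N'\cap B).$$

Here $H_c^*$ is cohomology with compact supports, on which enlargement acts by extension by zero. By the long exact sequences, two enlargements kill $H_*(N\cap B,N'\cap B)$ and $H_c^*((N\setminus N')\cap B)$. Excision and Lefschetz duality give isomorphisms, natural in $B$,

$$H_q(W\cap B,M_1\cap B)\cong H_q(N\cap B,N'\cap B),$$

$$H_q(W\cap B,M_0\cap B)\cong H_c^{n-q}((N\setminus N')\cap B).$$

This completes Step 1.

*Step 2. Removal of a set of codimension three.*

Take a smooth triangulation of $M_0$ with small mesh. Its second barycentric subdivision decomposes $M_0$ into handles, one for each simplex. Let $E_0$ be the union of the simplices of dimension at most $n-4$ contained in $\{\rho\le8\}$, and let $E$ be the union of their handles. Then $E$ is a regular neighborhood of $E_0$, and $E\setminus E_0$ deforms onto $\partial E$ with small tracks. Put

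$$W^*=W\setminus h(\operatorname{int}E\times I),\qquad M_i^*=M_i\cap W^*.$$

This is a cobordism with side $h(\partial E\times I)$.

The conclusions of Step 1 hold for $W^*$ and $M_i^*$. Indeed, $h(E_0\times I)$ has codimension at least three. Points, paths, and discs can be moved off it, and then out of $h(\operatorname{int}E\times I)$, by small homotopies. This gives the assertions about distances, $\pi_0$, and $\pi_1$.

For homology, note that $M_i\cup h(E\times I)$ deforms onto $M_i$ with small tracks. Hence $H_*(W,M_i\cup h(E\times I))$ is negligible. By excision, so is $H_*(W^*,M_i^*\cup h(\partial E\times I))$. Deforming the side onto $M_i^*$ shows that $H_*(W^*,M_i^*)$ is negligible.

*Step 3. A product structure that agrees with $h$ near $E$.*

We apply Theorem 6.1 with the fixed sets

$$Y=X\cap\{d_G<5/2\},\qquad K=X\cap G^{+1},\qquad K'=X\cap G^{+2}.$$

The control map $e$ is $r_X$, restricted to the preimage of $Y$ in $W^*\cap G^{+3}$. It has small displacement, so it is proper for large $j$.

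By Lemma 6.1 and Step 2, $\pi_q(W^*,M_i^*)$ is negligible for $1\le q\le n$. Moreover, points of $W^*$ can be joined to $M_i^*$ by small paths. Induction over the skeleta of a fine triangulation gives (Q1) with small tracks.

For (Q2), subdivide $P$ finely. Send each vertex $v$ outside $P_0$ to a point of $W^*$ at small distance from $F(v)$. Extend over edges and triangles, using that $\pi_0$ and $\pi_1$ are negligible.

Thus Theorem 6.1 applies with any prescribed tolerance once $j$ is large. Restoring $h(E\times I)$, we obtain a product structure $h'$ on $W$ over $G^{+1/2}$, with small tracks, which agrees with $h$ near $E$. If $A=\emptyset$, the proof is complete.

*Step 4. The mismatch is concentrated near a 2-complex.*

Let $T$ be the union of the handles of the simplices of dimension at least $n-3$ that meet $\{4\le\rho\le6\}$. This family of simplices is closed under passing to cofaces. Hence $T$ is a regular neighborhood of the union $T_0$ of their dual cells, and $\dim T_0\le2$. With small tracks, $T$ deforms onto $T_0$, and $T\setminus T_0$ deforms onto $\partial T$. For large $j$,

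$$M_0\cap\{4.1\le\rho\le5.9\}\subset E\cup T.$$

On a neighborhood of $M_0\setminus\operatorname{int}T$, we may therefore define $h_1(y,\cdot)$ to be $h(y,\cdot)$ when $\rho(y)\le5$, and $h'(y,\cdot)$ when $\rho(y)\ge5$, wherever the latter is defined. This is an embedding, since two tracks that meet have nearby initial points and are described by the same formula.

Let $T'$ be a compact domain with $T\subset T'\subset M_0\cap\{2<\rho<8\}$. Denote by $W(T')$ the part of $W\cap G$ not covered by the $h_1$-tracks of the points outside $T'$. Then

$$W(T')=\begin{cases}h(T'\times I),&\text{within }\{\rho\le5.5\},\\ h'(T'\times I),&\text{within }\{\rho\ge4.5\}.\end{cases} \tag{6}$$

So $W(T')$ is a compact cobordism on $T'$, with the product structure $h_1$ near its side.

It deforms onto either end with small tracks. First slide along $h$, with a cutoff equal to 1 for $\rho(y)\le5.1$ and to 0 for $\rho(y)\ge5.3$. Then slide along $h'$, with a cutoff equal to 1 for $\rho(y)\ge4.9$ and to 0 for $\rho(y)\le4.7$. By (6), these deformations preserve $W(T)$. Outside $W(T)$, they preserve each $h_1$-track.

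*Step 5. Removal of the mismatch.*

Small loops in $T$ need not contract in $T$. We enlarge $T$ to obtain (Q2), now over a fixed polyhedron.

Fix $\beta>0$, to be specified below. Let $Y'\subset\mathbb R^n$ be a compact polyhedral neighborhood of $X\cap\{3\le\rho\le7\}$ that lies within distance $\beta$ of that set. It does not depend on $j$, and it contains $W(T)$ for large $j$. Triangulate $Y'$ with small mesh.

By general position, move the 1-skeleton of $T_0$ off $T_0$, and then onto an embedded graph $\Gamma\subset\partial T$, by a small homotopy in $T$. Every map of a graph into $T$ can then be deformed into $\Gamma$ by a small homotopy in $T$.

After subdividing $\Gamma$, take a simplicial approximation of its inclusion in $Y'$. Let $Z$ be the mapping cylinder of this approximation, regarded as a map into the 2-skeleton $Y'_2$. Thus $Z$ is a polyhedron of dimension at most 2 containing $\Gamma$ and $Y'_2$. Let $\zeta:Z\to Y'$ be the inclusion on these two subsets and linear on the segments of the cylinder. The cells of $Z$ have small images under $\zeta$.

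For large $j$, every point of $Y'$ is within $2\beta$ of $M_0$. Since $\pi_0$ and $\pi_1$ of $M_0$ are negligible, we can fix $\beta<\varepsilon$ so that, for large $j$, the inclusion of $\Gamma$ extends cell by cell to a map $\iota:Z\to M_0$ within $\varepsilon/20$ of $\zeta$.

Because $\dim M_0\ge5$, general position moves $\iota$ off $T_0$, keeping it fixed on $\Gamma$. Push it out of $\operatorname{int}T$, and use general position again to make it an embedding that meets $T$ exactly in $\Gamma$. These changes are small, so now

$$\|\iota-\zeta\|\le\varepsilon/10. \tag{7}$$

Let $T'$ be the union of $T$ and a thin regular neighborhood of $\iota(Z)$ in $M_0\setminus\operatorname{int}T$. It lies in $\{2<\rho<8\}$ and collapses onto $T\cup\iota(Z)$. Define $e_0:T'\to Y'$ as this collapse, followed by the inclusion on $T$ and by $\zeta\iota^{-1}$ on $\iota(Z)$. Choose the regular neighborhood so thin that the tracks of the collapse have small images under $e_0$.

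Every map of a graph into $T'$ can be deformed into $\iota(Y'_2)$ by a homotopy that is small when measured by $e_0$. To do so, collapse onto $T\cup\iota(Z)$, deform the part in $T$ into $\Gamma$, and slide along the mapping cylinder. On $\iota(Y'_2)$, the map $e_0$ is the identification with $Y'_2$. Given data as in (Q2), subdivide finely and apply this deformation to the 1-skeleton of $P_0$. Then extend over the remaining cells by cellular approximation in $Y'$, and use homotopy extension to restore the given map on $P_0$. This proves (Q2) for $e_0$, with small error.

Let $\pi:W(T')\to T'$ be the retraction obtained in Step 4, and put $e'=e_0\pi$. On $W(T)$, the map $e'$ has small displacement. Outside $W(T)$, it is constant on each $h_1$-track. The two deformations of Step 4 and the product structure near the side are therefore small when measured by $e'$. This gives (Q1), and (Q2) passes from $e_0$ to $e'$.

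Apply Theorem 6.1 with $Y=K=K'=Y'$ and tolerance $\varepsilon/2$. For large $j$, it gives a product structure on $W(T')$ that agrees with $h_1$ near the side. By (7), $\|e'(w)-w\|\le\varepsilon/10+o(1)$. The new tracks thus have Euclidean diameter less than $\varepsilon$.

Together with $h_1$, they form an $\varepsilon$-product structure over $G$. It agrees with $h$ on $M_0\cap\{\rho\le2\}$, which $T'$ does not meet. This contradicts the choice of the sequence. □
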